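# A Short Proof of Universal Approximation for Kernel Deformed Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel deformed exponential families are flexible densities that can vanish on whole regions of their domain. Moreno et al. (2021) introduced them for continuous attention and proved that they approximate every continuous density with a positive limit at infinity, in $L^r$ norm, Hellinger distance and Tsallis Bregman divergence. That proof differentiates the deformed log-normalizer on $L^\infty$. We prove the full theorem in a few lines, using only the Hahn–Banach theorem, the Riesz representation theorem and continuity. The proof approximates a power of the target, undoes the power, and divides by the total mass. It allows any base probability measure, any $\alpha>1$ and a zero limit at infinity. With one small change it also preserves the zeros of the target.

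## 1 Introduction

Continuous attention summarizes a signal by averaging it against a density (Martins et al., 2020; 2022). To allow several modes together with regions of zero weight, Moreno et al. (2021) use densities of the form

$$\exp_{2-\alpha}\big(f(t)-A_\alpha(f)\big).$$

Here $f$ lies in a reproducing kernel Hilbert space (RKHS), $\exp_{2-\alpha}$ is a truncated power function, and the constant $A_\alpha(f)$ makes the mass equal to one. Their main result, Theorem 1, says that these densities approximate a broad class of continuous densities.

The obstacle in their proof is that $A_\alpha(f)$ is defined only implicitly. To control it, they 1) compute its first and second Gateaux derivatives, 2) deduce Fréchet differentiability from a functional Taylor theorem, and 3) obtain a local Lipschitz bound from a functional mean value theorem. They also replace the target by a strictly positive density, and account for this replacement with a three-point identity for the Bregman divergence.

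None of these steps is needed. With $a=\alpha-1$, the family consists of the densities of the form $[c+g]_+^{1/a}$, where $c$ is a constant and $g$ is in the RKHS. A positive multiple of such a function has the same form, so we can normalize by ordinary division. Division rescales $g$, which is harmless because the theorem only asks for *some* nearby member of the family. Zeros of the target cause no trouble either, since $x\mapsto x^a$ is continuous at $0$. This gives uniform approximation, and the three stated kinds of convergence follow.

We contribute 1) a short, self-contained proof of the theorem, under weaker hypotheses, and 2) a variant in which the approximations vanish wherever the target does. We first discuss earlier work and fix definitions. We then state the normalization and approximation results, and close with limitations. The appendices contain all proofs.

## 2 Related Work

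**Sparse Continuous Attention.** Martins et al. (2020; 2022) used deformed exponential families (Naudts, 2004) as attention densities. The kernel version and the theorem proved here are due to Moreno et al. (2021). The conference version (Moreno et al., 2022) also gives approximation results. Our numbering and comparisons refer to the 2021 version, whose proof is the only one we have examined. We are not aware of a later simplification.

**Kernel Exponential Families.** For the ordinary exponential (Canu & Smola, 2006), the argument closest to ours is that of Altun et al. (2004, Proposition 3). They approximate $\log p$ uniformly, exponentiate, and note that the mass is close to one. We follow that plan with a power in place of the logarithm. Sriperumbudur et al. (2017, Proposition 1 and Corollary 2) treat noncompact domains, and their results are the model for the theorem of Moreno et al. Approximating a nonnegative function through a root is also familiar from squared kernel models (Marteau-Ferey et al., 2020).

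**Normalization and Universality.** Both of our lemmas are known, and we reprove them. The passage between dividing by a constant and subtracting one inside a deformed exponential is discussed by Wong & Zhang (2021, Propositions 3.7 and 3.8). It also appears as Lemma 1 of Moreno et al. (2021), who use it to construct and represent densities. The duality argument for universal kernels is taken from Sriperumbudur et al. (2011). Our observation is that division by the mass can replace the entire analysis of $A_\alpha$.

## 3 Kernel Deformed Exponential Families

Let $S\subseteq\mathbb R^d$ be locally compact and let $Q$ be a Borel probability measure on $S$. All densities are taken with respect to $Q$. Write $\|\cdot\|_\infty$ for the supremum norm. The space $C_0(S)$ consists of the continuous real functions that, for each $\epsilon>0$, have absolute value below $\epsilon$ outside some compact subset of $S$.

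Fix $\alpha>1$ and put

$$a=\alpha-1,\qquad [x]_+=\max(x,0),\qquad \exp_{2-\alpha}(x)=[1+ax]_+^{1/a}.$$

Let $\mathcal H$ be an RKHS on $S$ with kernel $k$. The *kernel deformed exponential family* is

$$\mathcal P=\Big\{\exp_{2-\alpha}(f-A)\;:\;f\in\mathcal H,\ A\in\mathbb R,\ \int_S\exp_{2-\alpha}(f-A)\,dQ=1\Big\}.$$

Since $\exp_{2-\alpha}$ is strictly increasing where it is positive, at most one $A$ normalizes a given $f$. This is the constant $A_\alpha(f)$.

We compare densities in $L^r(Q)$, in the Hellinger distance $d_H$, and in the Bregman divergence of the Tsallis negative entropy $\Omega_\alpha(p)=\frac1{\alpha a}\big(\int_S p^\alpha dQ-1\big)$. The last two are given by

$$d_H^2(p,q)=\int_S\frac{(\sqrt p-\sqrt q)^2}{2}\,dQ,\qquad B_{\Omega_\alpha}(p,q)=\int_S\frac{p^\alpha-q^\alpha-\alpha q^{a}(p-q)}{\alpha a}\,dQ.\tag{1}$$

### 3.1 Normalization Theory

We only need to know that dividing by the mass produces a member of the family.

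**Lemma 1.** *Let $c\in\mathbb R$, $g\in\mathcal H$ and $u=[c+g]_+^{1/a}$. If $Z=\int_S u\,dQ$ is positive and finite, then $u/Z\in\mathcal P$.*

*Proof.* See Appendix A.1.

### 3.2 Approximation Theory

We make the same kernel assumption as Moreno et al. (2021):

$$k(\cdot,y)\in C_0(S)\ \text{ for all } y\in S,\qquad \int_S\!\int_S k(x,y)\,d\mu(x)\,d\mu(y)>0\ \text{ for all }\mu\in M_b(S)\setminus\{0\}.\tag{2}$$

As in Sriperumbudur et al. (2011), $M_b(S)$ is the space of finite signed Borel measures.

**Lemma 2.** *Under (2), the linear span $\mathcal H_0\subseteq\mathcal H$ of the functions $k(\cdot,y)$, $y\in S$, is dense in $C_0(S)$ for the supremum norm.*

*Proof.* See Appendix A.2.

We can now state the main result.

**Theorem 1.** *Assume (2). Fix $l\ge0$ and define*

$$\mathcal P_c=\Big\{p\in C(S)\;:\;p\ge0,\ \int_Sp\,dQ=1,\ p-l\in C_0(S)\Big\}.$$

*For every $p\in\mathcal P_c$ there are $p_n\in\mathcal P$ such that $p_n\to p$ uniformly on $S$ and*

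$$\|p-p_n\|_{L^r(Q)}\to0\quad(1\le r\le\infty),\qquad d_H(p,p_n)\to0,\qquad B_{\Omega_\alpha}(p,p_n)\to0 .$$

*Proof.* See Appendix B.1.

Theorem 1 of Moreno et al. (2021) is the case in which $1<\alpha\le2$, $l>0$, and $Q$ has a continuous positive density $q_0$ with respect to a measure $\nu$. Their further hypothesis, that $|p(t)-l|$ is small for large $\|t\|_2$, already follows from $p-l\in C_0(S)$.

Their Proposition 3 is also a special case. Its targets are densities $p=\exp_{2-\alpha}(f-A)$ with $f\in C_0(S)$, and these lie in $\mathcal P_c$ for $l=\exp_{2-\alpha}(-A)\ge0$.

### 3.3 Consequences for Continuous Attention

The proof uses only finite kernel expansions, which are the functions used in practice. Uniform convergence also controls the attention output, because every $Q$-integrable value function $V$ satisfies

$$\big\|\mathbb E_{p_n}[V]-\mathbb E_p[V]\big\|_2\le\|p_n-p\|_\infty\int_S\|V\|_2\,dQ .$$

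Finally, a region that the target ignores can be ignored exactly by every approximation.

**Corollary 1.** *In Theorem 1, the $p_n$ can be chosen so that $p_n(t)=0$ whenever $p(t)=0$.*

*Proof.* See Appendix B.2.

## 4 Discussion

The approximation theorem rests on two facts: the kernel spans a dense subspace of $C_0(S)$, and $x\mapsto[x]_+^{1/a}$ is continuous and positively homogeneous. No regularity of the deformed log-normalizer is required, and the Hellinger and Bregman conclusions need no separate estimates.

### 4.1 Limitations and Future Work

Like the original theorem, ours is qualitative. It does not say how many kernel terms achieve a given accuracy, or whether training finds them. Rates would require further assumptions on the kernel and on the smoothness of $p^{\alpha-1}$. The heavy-tailed range $\alpha<1$ is outside both theorems.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

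Put $f=g/(aZ^a)\in\mathcal H$ and $A=(1-c/Z^a)/a$. Then $1+a(f-A)=(c+g)/Z^a$. Hence $\exp_{2-\alpha}(f-A)=u/Z$, which has integral one. $\square$

### A.2 Proof of Lemma 2

Suppose $\mathcal H_0$ is not dense. By the Hahn–Banach theorem, some nonzero bounded linear functional on $C_0(S)$ vanishes on $\mathcal H_0$. By the Riesz representation theorem, this functional is integration against a nonzero $\mu\in M_b(S)$ (Folland, 1999, Theorems 5.8 and 7.17). Thus $\int_Sk(x,y)\,d\mu(x)=0$ for every $y$. Integrating against $d\mu(y)$ contradicts (2). $\square$

## B Proofs Related to Approximation

### B.1 Proof of Theorem 1

**Approximate a power.** Since $p-l\in C_0(S)$ and $x\mapsto x^a$ is continuous on $[0,\infty)$, the function $p$ is bounded and $p^a-l^a\in C_0(S)$. By Lemma 2, there are $g_n\in\mathcal H_0$ with $l^a+g_n\to p^a$ uniformly. These functions are uniformly bounded, and $x\mapsto[x]_+^{1/a}$ is uniformly continuous on bounded sets. Therefore

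$$u_n:=[l^a+g_n]_+^{1/a}\longrightarrow p\qquad\text{uniformly on }S.$$

**Divide by the mass.** Since $Q$ is a probability measure, $Z_n:=\int_Su_n\,dQ\to\int_Sp\,dQ=1$. Discard the finitely many $n$ with $Z_n=0$. Then $p_n:=u_n/Z_n$ lies in $\mathcal P$ by Lemma 1. As $p$ is bounded, $p_n\to p$ uniformly.

**Pass to the limit.** For $1\le r\le\infty$ we have $\|p-p_n\|_{L^r(Q)}\le\|p-p_n\|_\infty\to0$. Because $a>0$, each integrand in (1) is a continuous function of the pair of values $(p,q)\in[0,\infty)^2$, and it vanishes when $p=q$. With $q=p_n$, the integrands are therefore uniformly bounded and tend to zero pointwise. Bounded convergence gives $d_H(p,p_n)\to0$ and $B_{\Omega_\alpha}(p,p_n)\to0$. $\square$

### B.2 Proof of Corollary 1

In the preceding proof, let $\epsilon_n=\|l^a+g_n-p^a\|_\infty$ and use $u_n=[l^a-\epsilon_n+g_n]_+^{1/a}$ instead. We have

$$p^a-2\epsilon_n\le l^a-\epsilon_n+g_n\le p^a .$$

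So $u_n\to p$ uniformly as before, and now also $0\le u_n\le p$. The other two steps are unchanged, and $p_n=u_n/Z_n$ vanishes wherever $p$ does. $\square$
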